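# Density-Free Estimability of Divergences from Independent, Mixing and Ergodic Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines which functionals of the likelihood ratio of two unknown distributions can be consistently estimated without regularity assumptions. The answer is a continuity condition on the Neyman-Pearson curve, and it depends on how each sample was generated. For independent or $\rho$-mixing samples, a functional is estimable if and only if it is continuous along curves that converge from below. When the first sample is only strongly mixing, continuity is also required along curves that overshoot by a factor tending to one. When both samples are only strongly mixing, full continuity is required. When one is merely ergodic, only constants are estimable. A single histogram-based estimate of Barron type is strongly consistent whenever any consistent estimate exists. In particular, $D(P\|Q)$ can be estimated from a strongly mixing sample of $P$ and an independent sample of $Q$, but by no method when these roles are reversed. Mutual information can be estimated from every strongly mixing sample.

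*Key words:* Divergence estimation, universal consistency, Blackwell order, data-dependent partitions, Barron density estimate, strong mixing.

## 1. Introduction

For probability measures $P$ and $Q$ on $(\mathbb R^d,\mathcal B(\mathbb R^d))$, the information divergence is

$$D(P\|Q)=\int\log\frac{dP}{dQ}\,dP \tag{1}$$

if $P\ll Q$, and is infinite otherwise. Like the $f$-divergences of Csiszár (1967), the Rényi divergences, the Bayes risks and the error exponents of hypothesis testing, it depends on $(P,Q)$ only through the distribution of the likelihood ratio. In applications these quantities are inferred from samples $X_1,\dots,X_n$ of $P$ and $Y_1,\dots,Y_n$ of $Q$, which are often time series or Markov chain output. The first question about any of them is whether it has a *density-free* estimate, that is, one that converges without smoothness or tail assumptions.

For independent and identically distributed (i.i.d.) samples, Wang et al. (2005) estimated (1) with statistically equivalent blocks. Silva and Narayanan (2010) combined data-dependent partitions with the smoothing of Barron et al. (1992), and obtained strong consistency for all densities with finite divergence. Their closing remarks raise three questions: which other information measures such histograms can estimate, whether distribution-free rates exist, and whether the divergence is harder to estimate than the densities. Other work treats particular families of functionals under additional regularity (Nguyen et al., 2010; Bulinski and Dimitrov, 2019; Berrett and Samworth, 2023; Holzmann and Meister, 2026). The mixture proportion estimate of Blanchard et al. (2010) is another density-free example.

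Topological criteria for consistent inference from i.i.d. data go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994); see Boeken et al. (2026) for recent results. Their procedures are built separately for each target. Donoho (1988) connected semicontinuity with one-sided confidence statements. For dependent data, Adams and Nobel (1998) showed that the marginal density of an ergodic process cannot be estimated, and Ornstein and Weiss (2007) showed that the only estimable isomorphism invariants of an ergodic process are functions of its entropy. We know of no comparable classification of divergences.

In this work we give that classification for independent, strongly mixing and ergodic samples, in all combinations. No convexity, monotonicity or integral form is assumed of the functional, and the impossibility results apply to all measurable estimates. The starting point is a property of Barron's smoothing: with high probability, the smoothed histograms are the *exact* image of the true pair under a Markov kernel. Estimation error is thereby turned into data processing.

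Section 3 introduces the estimate and Section 4 treats its approximation error. The classification is Theorem 1 in Section 5. Section 6 applies it to $f$-divergences, to confidence bounds and rates, and to mutual information. The longer proofs are in the appendix.

## 2. Preliminaries

### 2.1. Comparison of Pairs of Distributions

We recall standard material from Blackwell (1953) and Torgersen (1991). The *standard measure* $\nu=\nu(P,Q)$ is the law of $dP/d(P+Q)$ under $(P+Q)/2$. It is a probability measure on $[0,1]$ with mean $1/2$, and it equals $\delta_{1/2}$ exactly when $P=Q$. Conversely, if a random variable $S$ has such a law $\nu$, then the densities $2S$ and $2(1-S)$ form a pair with standard measure $\nu$.

We write $\nu_k\to\nu$ for weak convergence, which is metrized by the Wasserstein distance $W$ and coincides with convergence in Le Cam's sense. It is equivalent to pointwise convergence of the Bayes risks

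$$B_\nu(t)=\min_C\{tP(C)+(1-t)Q(C^c)\}=2\int\min\{ts,(1-t)(1-s)\}\,\nu(ds).$$

In particular, perturbations that vanish in total variation do not change the limit. The *Neyman-Pearson curve* is

$$R_\nu(x)=\max\Big\{\int\varphi\,dP:\ 0\le\varphi\le1,\ \int\varphi\,dQ\le x\Big\},\qquad x\in[0,1].$$

It is concave, with $x\le R_\nu(x)\le1$. If $\nu_k\to\nu$, then $R_{\nu_k}\to R_\nu$ uniformly on compact subsets of $(0,1]$.

**LEMMA 1.** *(Blackwell, 1953) For $\mu=\nu(P',Q')$ and $\nu=\nu(P,Q)$, the following are equivalent, and are denoted by $\mu\preceq\nu$:*

1. *$(P',Q')=(PK,QK)$ for some Markov kernel $K$;*
2. *$R_\mu\le R_\nu$;*
3. *$\int\phi\,d\mu\le\int\phi\,d\nu$ for all continuous convex $\phi$;*
4. *there are $S'\sim\mu$ and $S\sim\nu$ with $\mathbb E(S|S')=S'$.*

We call $\nu$ *bounded* if its support is a compact subset of $(0,1)$, that is, if the log-likelihood ratio is bounded. For $0<\kappa\le1/2$, let $\nu^\kappa$ be the law of $\kappa+(1-2\kappa)S$ with $S\sim\nu$. This is the standard measure of $((1-\kappa)P+\kappa Q,\ \kappa P+(1-\kappa)Q)$. It is bounded, $\nu^\kappa\preceq\nu$, and $\nu^\kappa\to\nu$ as $\kappa\to0$.

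**Definition 1.** A *domain* is a set $\mathcal D$ of standard measures that contains all bounded ones, and contains $\mu$ whenever $\mu\preceq\nu\in\mathcal D$. A *divergence functional* is any map $\Phi:\mathcal D\to[-\infty,\infty]$.

Examples of domains are all pairs, the pairs with $D(P\|Q)<\infty$, and the bounded pairs.

### 2.2. Sampling Classes

All processes are stationary and indexed by $\mathbb Z$. Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$. Let $\rho(k)$ be the maximal correlation between these sigma fields, and $P_n$ the empirical measure. We consider three classes:

- $\mathsf E$, the ergodic processes;
- $\mathsf M$, the strongly mixing processes, for which $\alpha(k)\to0$ at an arbitrary rate;
- $\mathsf R$, the processes in $\mathsf M$ with $\sup_A\mathbb E|P_n(A)-P(A)|=O(n^{-\gamma})$ for some unknown $\gamma>0$.

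The class $\mathsf R$ contains the i.i.d. processes and those with polynomially decaying $\alpha(k)$. It also contains every process with $\rho(k)\to0$, hence all $\phi$- and $\psi$-mixing processes (Bradley, 2005). Indeed, if $\rho(k)\le1/4$, doubling the length of a sum along a progression of step $k$ multiplies its variance by at most $5/2$, which gives $\gamma=1/3$.

For a density $p$ and a function $0<h\le1$, let $\mathrm{MH}(p,h)$ be the following independence Metropolis-Hastings chain. It starts from $p$, proposes $y$ from the density proportional to $hp$, and moves from $x$ to $y$ with probability $\min\{1,h(x)/h(y)\}$. The chain is stationary, reversible, irreducible and aperiodic. It is therefore $\beta$-mixing (Tierney, 1994, Theorem 1) and belongs to $\mathsf M$. For $h\equiv1$ it is i.i.d.

**Definition 2.** $\Phi$ is *estimable from* $(\mathsf A,\mathsf B)$ if there are measurable functions $T_n$ such that $T_n(X_1^n,Y_1^n)\to\Phi(\nu(P,Q))$ in probability whenever $X\in\mathsf A$ and $Y\in\mathsf B$ are mutually independent, their marginals $P,Q$ have densities on $[0,1]^d$, and $\nu(P,Q)\in\mathcal D$.

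### 2.3. Two Inequalities

A *rectangle* is a product of intervals of any kind. For i.i.d. samples, the Vapnik-Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives

$$\mathbb P\Big(\sup_{A\text{ rectangle}}|P_n(A)-P(A)|>\epsilon\Big)\le8(n+1)^{2d}e^{-n\epsilon^2/32}. \tag{2}$$

If random vectors $\xi,\xi'$ in the unit ball of a Hilbert space depend on parts of a process separated by $k$ time steps, then (Dehling and Philipp, 1982, Lemma 2.2)

$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le10\,\alpha(k). \tag{3}$$

For a finite partition $\pi$ we write $\|P-P'\|_\pi=\sum_{A\in\pi}|P(A)-P'(A)|$.

## 3. The Data-Driven Estimator

Let $\pi_n$ be a finite partition of $\mathbb R^d$ into rectangles, which may depend measurably on both samples. We assume the shrinking cell condition of Lugosi and Nobel (1996): for every $\gamma>0$,

$$Q\Big(\bigcup\{A\in\pi_n:\operatorname{diam}(A)>\gamma\}\Big)\to0\quad\text{almost surely.} \tag{4}$$

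Deterministic grids can satisfy (4) for all $Q$ with an arbitrarily slowly growing number of cells.

Choose a window length $m=m_n\le n$, and let $F_t$ be the empirical measure of $X_{t+1},\dots,X_{t+m}$. Set

$$\tilde P_n(A)=\inf\Big\{s>0:\ \frac1{n-m+1}\sum_{t=0}^{n-m}\frac{F_t(A)}{F_t(A)+s}\le\frac12\Big\}. \tag{5}$$

This is a robust average of the window frequencies, in the spirit of Catoni (2012). Let $\hat P_n$ be its normalization to a probability vector on $\pi_n$, taken to be uniform if all entries vanish. Define $\hat Q_n$ in the same way. When $m=n$, these are the empirical measures.

Let $w_n$ be either the uniform vector on $\pi_n$ or $Q_n$, and let $b_n>0$ be a deterministic lower bound for its entries. Given $a_n\in(0,1)$, put

$$P_n^*=(1-a_n)\hat P_n+a_nw_n,\qquad Q_n^*=(1-a_n)\hat Q_n+a_nw_n .$$

With $M_n=\lceil\log\log n\rceil$ and $n\ge16$, define

$$\hat\nu_n=\begin{cases}\nu(P_n^*,Q_n^*)&\text{if }\frac12\|\hat P_n-\hat Q_n\|_{\pi_n}>1/M_n,\\ \delta_{1/2}&\text{otherwise.}\end{cases} \tag{6}$$

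The estimate of $\Phi(\nu)$ is $\Phi(\hat\nu_n)$. Since $\hat\nu_n$ is bounded and takes finitely many values, this is a random variable for every $\Phi$. We use two designs.

- **Design I:** $m_n=n$, $a_n\to0$, and eventually $a_nb_n\ge n^{-r}$ for some $r<1/2$.
- **Design II:** $m_n=2^{\lceil\sqrt{\log n}\rceil}$, $|\pi_n|\le M_n$, $w_n$ uniform, and $a_n=b_n=1/M_n$.

Design I with $w_n=Q_n$ and $\Phi=D$ is the estimate of Silva and Narayanan (2010), apart from the threshold in (6).

## 4. Approximation Error Analysis

Condition (4) concerns $Q$ alone. It nevertheless controls the approximation error for every $P$, without absolute continuity.

**LEMMA 2.** *Under (4), the standard measure $\nu_n$ of the restrictions of $P$ and $Q$ to $\pi_n$ converges almost surely to $\nu=\nu(P,Q)$.*

*Proof:* Clearly $B_{\nu_n}\ge B_\nu$. Let $C$ be compact and $C^\gamma$ its closed $\gamma$-neighborhood. Using as a test the union of the cells of diameter at most $\gamma$ that meet $C$, we get

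$$\limsup_n B_{\nu_n}(t)\le tP(C^\gamma)+(1-t)Q(C^c).$$

Let $\gamma\downarrow0$, and then approximate an optimal set from inside by compact sets. This gives $B_{\nu_n}(t)\to B_\nu(t)$ for all $t$. □

## 5. The Main Result

**THEOREM 1.** *Let $\Phi$ be a divergence functional on a domain $\mathcal D$, and fix one row of the table.*

| | Classes of $(X,Y)$ | Admissible sequences |
|---|---|---|
| **a)** | $(\mathsf R,\mathsf R)$ | $\nu_k\to\nu$ and $R_{\nu_k}\le R_\nu$ |
| **b)** | $(\mathsf M,\mathsf R)$ | $\nu_k\to\nu$ and $R_{\nu_k}\le c_kR_\nu$ for some $c_k\to1$ |
| **c)** | $(\mathsf M,\mathsf M)$ | $\nu_k\to\nu$ |
| **d)** | $(\mathsf E,\mathsf R)$, $(\mathsf E,\mathsf M)$ or $(\mathsf E,\mathsf E)$ | arbitrary $\nu_k$ and $\nu$ |

*The following are equivalent:*

*(i) $\Phi$ is estimable from these classes.*

*(ii) $\Phi(\nu_k)\to\Phi(\nu)$ for all admissible $\nu_k,\nu\in\mathcal D$.*

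*(iii) With Design II, $\Phi(\hat\nu_n)\to\Phi(\nu(P,Q))$ almost surely for all processes on $\mathbb R^d$ in these classes with $\nu(P,Q)\in\mathcal D$. Neither densities nor independence between the two samples is required.*

*Moreover, (ii) already follows from (i) when $\mathsf R$ is reduced to the i.i.d. processes and $\mathsf M$ to the chains $\mathrm{MH}(p,h)$.*

In row **d)**, condition (ii) says that $\Phi$ is constant. The other combinations of classes follow by exchanging the samples. Note that $\hat\nu_n$ depends neither on $\Phi$ nor on the row.

The estimation error is handled by two lemmas. The first is deterministic.

**LEMMA 3.** *Let $\Delta_n=\max_{A\in\pi_n}\big(|\hat P_n(A)-P(A)|+|\hat Q_n(A)-Q(A)|\big)$. If $\Delta_n\le a_nb_n/(2M_n)$, then $\hat\nu_n\preceq\nu(P,Q)$.*

*Proof:* We omit the index $n$. We may assume that the threshold in (6) is exceeded. Let $C$ maximize $v=P(C)-Q(C)$. Since $|\pi|\le1/b$,

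$$v\ge\frac1M-\frac{\Delta}{2b}\ge\frac1{2M},$$

and so $\Delta\le abv$. The function $g=(\mathbb I_C-Q(C))/v$ satisfies $\int g\,dP=1$, $\int g\,dQ=0$ and $|g|,|1-g|\le1/v$. For $A\in\pi$ define

$$K(x,A)=(1-a)\Big[\mathbb I_A(x)+g(x)\big(\hat P(A)-P(A)\big)+(1-g(x))\big(\hat Q(A)-Q(A)\big)\Big]+aw(A).$$

Then $\sum_AK(x,A)=1$ and $K(x,A)\ge ab-\Delta/v\ge0$, so $K$ is a Markov kernel. Integration gives $PK=P^*$ and $QK=Q^*$. □

The second lemma says that, even with no rate of mixing, (5) does not substantially overestimate any cell.

**LEMMA 4.** *With Design II, the following hold almost surely.*

1. *If $X\in\mathsf M$, then $\|\hat P_n-P\|_{\pi_n}\to0$, and there are $c_n\to1$ such that $\hat P_n(A)\le c_n\big(P(A)+2dM_n^{-5}\big)$ for all $A\in\pi_n$.*
2. *If $X\in\mathsf R$, then $\|\hat P_n-P\|_{\pi_n}=O(M_n^{-4})$.*

*(Proof in Appendices A and B.)*

*Proof of Theorem 1:* Clearly (iii) implies (i). That (i) implies (ii) is proved in Appendix C for row **a)**, in Appendix E for rows **b)** and **c)**, and in Appendix F for row **d)**. To obtain (iii) from (ii), we show that $(\hat\nu_n)$ is almost surely admissible from some index on. Row **d)** needs no argument.

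If both processes are in $\mathsf M$, Lemmas 2 and 4 give $\nu(P_n^*,Q_n^*)\to\nu$. If the threshold in (6) fails infinitely often, this limit must be $\delta_{1/2}$. Hence $\hat\nu_n\to\nu$ in either case, which settles row **c)**.

In row **a)**, eventually $\Delta_n=O(M_n^{-4})\le M_n^{-3}/2$, so Lemma 3 applies.

In row **b)**, put $P^\circ=(1-a_n)P+a_nw_n$ and $Q^\circ=(1-a_n)Q+a_nw_n$ on $\pi_n$. Then $\nu(P^\circ,Q^\circ)\preceq\nu$. Since $a_nw_n(A)\ge M_n^{-2}$, Lemma 4 provides $c_n'\ge1$, tending to one, with $P_n^*\le c_n'P^\circ$ and $Q^\circ\le c_n'Q_n^*$. If a test $\varphi$ has $\int\varphi\,dQ_n^*\le x$, then $\int(\varphi/c_n')\,dQ^\circ\le x$, and therefore

$$\int\varphi\,dP_n^*\le(c_n')^2R_\nu(x).$$

Thus $R_{\hat\nu_n}\le(c_n')^2R_\nu$. This also holds when $\hat\nu_n=\delta_{1/2}$. □

## 6. Applications

### 6.1. The $f$-Divergences

Let $f\ge0$ be convex on $(0,\infty)$ with $f(1)=0$. The $f$-divergence is

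$$D_f(\nu)=2\int(1-s)f\Big(\frac s{1-s}\Big)\,\nu(ds),$$

with the integrand extended to the endpoints by its limits. Write $f'(\infty)=\lim_{x\to\infty}f(x)/x$.

**THEOREM 2.** *On any domain:*

1. *$D_f$ is estimable from $(\mathsf R,\mathsf R)$, including where it is infinite.*
2. *$D_f$ is estimable from $(\mathsf M,\mathsf M)$ if and only if $f(0+)<\infty$ and $f'(\infty)<\infty$.*
3. *If $f(2x)=O(1+f(x))$ as $x\to\infty$, then $D_f$ is estimable from $(\mathsf M,\mathsf R)$ if and only if $f(0+)<\infty$.*

*Proof:* The integrand is convex and lower semicontinuous. Hence $D_f$ is monotone for $\preceq$ and lower semicontinuous, which gives continuity along the sequences of row **a)**. If $f(0+)$ and $f'(\infty)$ are finite, the integrand is bounded and continuous, so $D_f$ is continuous.

Suppose $f(0+)=\infty$. Let $dP_k/dQ_k$ equal $t_k>0$ on a set of $Q_k$-probability $1/k$ and be constant elsewhere, where $t_k\to0$ and $f(t_k)\ge k$. Then $\nu_k\to\delta_{1/2}$ and $R_{\nu_k}(x)\le kx/(k-1)$, while $D_f(\nu_k)\ge1$. So the condition of row **b)** fails. Exchanging the samples covers $f'(\infty)=\infty$.

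It remains to prove sufficiency in item 3. The part of $f$ on $(0,1]$ gives a continuous functional, so we may assume that $f$ vanishes there and that $f'(\infty)=\infty$. Let $(\nu_k)$ be admissible in row **b)**. By lower semicontinuity we may assume $D_f(\nu)<\infty$. Then $R_\nu(0)=R_{\nu_k}(0)=0$, so the ratios $r=dP/dQ$ and $r_k=dP_k/dQ_k$ exist. For $t\ge0$,

$$\int(r_k-t)_+\,dQ_k=\sup_x\{R_{\nu_k}(x)-tx\}\le\int(c_kr-t)_+\,dQ .$$

As $f$ is a positive mixture of the functions $(\cdot-t)_+$, we get $D_f(\nu_k)\le\int f(c_kr)\,dQ$. The right side tends to $D_f(\nu)$ by dominated convergence. □

**Remark 1.** Thus $D(P\|Q)$ is estimable from $(\mathsf M,\mathsf R)$ but not from $(\mathsf R,\mathsf M)$. For the sequence used above, the i.i.d. sample in Appendix E is always uniform. The impossibility therefore holds even if $P$ is *known* to be uniform and $Y$ is a stationary Metropolis-Hastings chain whose marginal has a bounded log-density. Yet Lemma 4, with deterministic grids, yields an $L_1$-consistent histogram estimate of that density. In this sense the divergence is harder to estimate than the density, whatever method is used.

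**Remark 2.** For $0<c<\infty$, the indicator of $D(P\|Q)>c$ satisfies the condition of row **a)**. The indicator of $D(P\|Q)\ge c$ does not, because $D(\nu^\kappa)\le(1-2\kappa)D(\nu)$ by convexity. The sequence $\nu^\kappa$ also shows that, over all pairs, i.i.d. samples cannot estimate the mass of the singular part of $P$, or decide whether $D(P\|Q)$ is finite.

### 6.2. Confidence Bounds and Rates of Convergence

For i.i.d. data, the original Barron-type histogram already estimates everything that can be estimated. The data processing inequality also acquires an operational characterization.

**THEOREM 3.** *Let the samples be i.i.d.*

1. *With Design I, for all $P$ and $Q$,*
$$\mathbb P\big(\hat\nu_n\not\preceq\nu(P,Q)\big)\le16(n+1)^{2d}\exp\Big(-\frac{na_n^2b_n^2}{512M_n^2}\Big), \tag{7}$$
*and $\Phi(\hat\nu_n)$ is strongly consistent for every estimable $\Phi$.*
2. *Let $0<\delta<1$. There is a consistent estimate $L_n$ with $\mathbb P(L_n>\Phi(\nu))\le\delta$ for all $n$ and all pairs in $\mathcal D$ if and only if $\Phi$ is estimable and $\mu\preceq\nu$ implies $\Phi(\mu)\le\Phi(\nu)$.*
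3. *Suppose that $\Phi(\nu)$ is finite, and that $\nu$ is a limit of measures $\nu_k\preceq\nu$ with $\Phi(\nu_k)\ne\Phi(\nu)$. For every consistent $T_n$ and every $r_n\downarrow0$, some pair of densities with standard measure $\nu$ has $\mathbb P(|T_n-\Phi(\nu)|>r_n)>1/2$ for infinitely many $n$.*

*Proof:* By (2), the hypothesis of Lemma 3 fails with probability at most the right side of (7), which is summable. Under that hypothesis, $\|P_n-P\|_{\pi_n}+\|Q_n-Q\|_{\pi_n}\le a_n$. Hence, as in Section 5, $(\hat\nu_n)$ is eventually admissible in row **a)**. This proves item 1.

For sufficiency in item 2, take $L_n=\Phi(\hat\nu_n)$ when the bound (7) is at most $\delta$, and $L_n=-\infty$ otherwise. The remaining claims are proved in Appendix C. □

The confidence bounds given by (7) hold simultaneously for all monotone functionals. Item 3 applies to $D$ whenever $0<D(\nu)<\infty$. It is related to the slow convergence theorem of Antos et al. (1999) for the Bayes risk, but here the law of the likelihood ratio is prescribed and may have only two atoms.

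### 6.3. Mutual Information

Let $I(P)$ be the mutual information between two complementary groups of coordinates of $\mathbb R^d$. Although it is an information divergence with an unknown reference measure, it escapes the obstruction of Remark 1.

**THEOREM 4.** *Use Design II with nested deterministic product partitions that generate $\mathcal B(\mathbb R^d)$. For every strongly mixing process, $I(\hat P_n)\to I(P)\in[0,\infty]$ almost surely.*

*Proof:* For fixed $k$, Lemma 4 and data processing give $\liminf_n I(\hat P_n)\ge I(P|_{\pi_k})$. The right side increases to $I(P)$ (Gray, 1990).

For the upper bound, let $P^\sharp$ be the probability vector on $\pi_n$ proportional to $P(A)+2dM_n^{-5}$. It has at most $M_n$ entries and is within $O(M_n^{-4})$ of $P|_{\pi_n}$, so $I(P^\sharp)\le I(P)+o(1)$. By Lemma 4, $P^\sharp=(1-\epsilon_n)\hat P_n+\epsilon_nP'$ for some probability vector $P'$, with $\epsilon_n\to0$. Conditioning on the mixture label increases mutual information by at most the entropy of that label. Hence $(1-\epsilon_n)I(\hat P_n)\le I(P^\sharp)+o(1)$. □

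## 7. Final Remarks

Theorem 1 separates the classical mixing conditions into two groups. With unknown rates, $\rho$-, $\phi$- and $\psi$-mixing permit exactly the same divergences as independence. Under $\alpha$- or $\beta$-mixing of both samples, only the continuous functionals remain.

Design II is an existence construction, and we have not tried to optimize its very slowly growing partitions. The classification is also specific to pairs. Three or more distinct distributions can satisfy unknown linear relations, which every Markov kernel preserves, so Lemma 3 does not extend to them as stated.

## A. A Uniform Law under Strong Mixing

Let $\sigma$ denote the time shift.

**LEMMA 5.** *Let $X\in\mathsf M$. Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be finite families of $[0,1]$-valued functions, where members of $\mathcal G_n$ depend only on $X_1,\dots,X_{m_n}$. If $\log|\mathcal G_n|+\log m_n=o(\log n)$, then almost surely*

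$$\max_{g\in\mathcal G_n}\Big|\frac1n\sum_{t=0}^{n-1}g\circ\sigma^t-\mathbb Eg\Big|\to0 .$$

*Proof:* Put $n_J=2^{2^J}$. For each large $J$, let $\mathcal G=\{\pm(g-\mathbb Eg):g\in\mathcal G_{n_{J+2}}\}$ and $m=\max\{J,m_{n_{J+2}}\}$. Choose $\beta=\beta_J$ with $1+\log|\mathcal G|=o(\beta)$ and $\beta=o(2^J)$. Let $Z_\ell\in[-1,1]^{\mathcal G}$ have coordinates $\ell^{-1}\sum_{t=0}^{\ell-1}g\circ\sigma^t$.

*Step 1: choice of a block length.* Define

$$\Psi(z)=\beta^{-1}\log\sum_ge^{\beta z_g},\qquad \xi_g(z)=e^{\beta(z_g-\Psi(z))/2},\qquad\Theta(z)=\Psi(z)+\|z\|_\infty^2 .$$

The vector $\xi(z)$ has Euclidean norm one, and $0\le\Theta(Z_\ell)\le3$. The midpoint convexity gap of $\Psi$ equals $-\beta^{-1}\log\langle\xi(z),\xi(z')\rangle$. Therefore

$$\frac{\Theta(z)+\Theta(z')}2-\Theta\Big(\frac{z+z'}2\Big)\ge\frac{1-\langle\xi(z),\xi(z')\rangle}\beta+\frac{(\|z\|_\infty-\|z'\|_\infty)^2}4 .$$

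For $z=Z_\ell$ and $z'=Z_\ell\circ\sigma^{-\ell}$, the left side has mean $\mathbb E\Theta(Z_\ell)-\mathbb E\Theta(Z_{2\ell})$. By telescoping, this is at most $6\cdot2^{-J}$ for some power of two $\ell\in[n_{J-1},n_J)$. Fix that $\ell$.

Put $Z^+=Z_\ell$, $Z^-=Z_\ell\circ\sigma^{-\ell-2m}$ and $U_J^\pm=\|Z^\pm\|_\infty$. Then $Z^+$ depends on positive times and $Z^-$ on times below $-J$. Moreover $\|Z^--z'\|_\infty\le2m/\ell$, so the coordinates of $\xi(Z^-)$ and $\xi(z')$ agree up to a factor $e^{2\beta m/\ell}$. Since $\beta m/\ell$ is summable in $J$,

$$\mathbb E\langle\xi(Z^+),\xi(Z^-)\rangle\to1,\qquad\sum_J\mathbb E|U_J^+-U_J^-|<\infty . \tag{8}$$

*Step 2: convergence in mean.* Write $\xi=\xi(Z^+)$. By (3) and (8), $\mathbb E\|\xi-\mathbb E\xi\|^2=1-\|\mathbb E\xi\|^2\to0$. The probability vector $(\xi_g^2)$ has entropy at most $\log|\mathcal G|$, so

$$U_J^+\le\Psi(Z^+)\le\sum_g\xi_g^2Z_g^++\frac{\log|\mathcal G|}\beta\le\sum_g(\mathbb E\xi_g)^2Z_g^++2\|\xi-\mathbb E\xi\|+o(1).$$

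The last sum has mean zero. Hence $\mathbb EU_J^+\to0$.

*Step 3: almost sure convergence.* Integrating over $\delta$ and using (8), we see that for almost every $\delta>0$ the events $E_J^\pm=\{U_J^\pm>\delta\}$ satisfy $\sum_J\mathbb P(E_J^+\triangle E_J^-)<\infty$. Suppose that for such a $\delta$ we have $\mathbb P(\limsup E_J^+)=2c>0$.

Let $C_J^\pm=E_J^\pm\cup\dots\cup E_{J'}^\pm$, where $J'$ is the least index for which $\mathbb P(C_J^+)\ge c$. By Step 2, $\mathbb P(C_J^+)\to c$. Also $\mathbb P(C_J^+\triangle C_J^-)\to0$. Thus

$$\alpha(J)\ge\mathbb P(C_J^+\cap C_J^-)-\mathbb P(C_J^+)\mathbb P(C_J^-)\to c-c^2>0,$$

a contradiction. So $U_J^+\to0$ almost surely.

Finally, for $n_{J+1}\le n\le n_{J+2}$,

$$\|Z_n\|_\infty\le\frac1n\sum_{t=0}^{n-1}U_J^+\circ\sigma^t+\frac{2n_J}{n_{J+1}} .$$

By the ergodic theorem, the upper limit of the right side is at most $\mathbb E\sup_{J\ge J_0}U_J^+$ for every $J_0$. This bound tends to zero as $J_0\to\infty$. □

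## B. Proof of Lemma 4

Write $M=M_n$ and $N=M^5$. Cut each axis at the marginal quantiles of $P$ of orders $1/N,\dots,(N-1)/N$, making each quantile a separate piece. Every remaining open interval has probability at most $1/N$. The product partition $\Gamma_N$ has at most $(2N)^d$ cells.

For a rectangle $A$, the cells of $\Gamma_N$ that meet both $A$ and $A^c$ lie in at most $2d$ slabs, each of probability at most $1/N$. Hence the union $A^+$ of the cells meeting $A$ satisfies $P(A^+)\le P(A)+2d/N$, and it is one of at most $(2N)^{2d}$ grid rectangles. For the same reason, every probability measure $F$ satisfies

$$\|F-P\|_{\pi_n}\le2\|F-P\|_{\Gamma_N}+4dM/N .$$

The inequality $\big|\frac x{x+s}-\frac p{p+s}\big|\le\frac{|x-p|}{p+s}$, inserted in (5), shows that $|\tilde P_n(A)-P(A)|$ is at most twice the average over $t$ of $|F_t(A)-P(A)|$. Normalization at most doubles the total error. If $e_n$ denotes the average of $\|F_t-P\|_{\Gamma_N}$, we obtain

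$$\|\hat P_n-P\|_{\pi_n}\le2\|\tilde P_n-P\|_{\pi_n}\le8e_n+16dM^{-4}. \tag{9}$$

*Item 1.* First apply Lemma 5 with $\mathcal G_k$ consisting of the indicators of all unions of cells of $\Gamma_{N'}$, for $N'\le(\log k)^{1/(2d)}$. Since eventually $N\le(\log m_n)^{1/(2d)}$, bounded convergence gives $\mathbb E\|F_0-P\|_{\Gamma_N}\to0$.

Next fix $\delta>0$, and apply Lemma 5 to the functions

$$\tfrac12\|F_0-P\|_{\Gamma_N}\qquad\text{and}\qquad\frac{F_0(C)}{F_0(C)+(1+\delta)P(C)} .$$

Here $C$ runs over the grid rectangles with $P(C)>0$, and $(m,N)$ over the values taken up to time $n$. The number of these functions is $n^{o(1)}$, and using $n-m+1$ windows instead of $n$ changes their averages by $o(1)$.

The first function gives $e_n\to0$, so the right side of (9) tends to zero. By Jensen's inequality, the other functions have mean at most $1/(2+\delta)$. Hence eventually $\tilde P_n(C)\le(1+\delta)P(C)$ for all these $C$. The same bound holds almost surely for null grid rectangles, which are never visited. Since $\tilde P_n(A)\le\tilde P_n(A^+)$, the normalizing constant tends to one, and $\delta$ is arbitrary, item 1 follows.

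*Item 2.* Now $\mathbb E\|F_0-P\|_{\Gamma_N}=O(N^dm^{-\gamma})$. By the maximal ergodic inequality, the probability that $e_n>M^{-4}$ for some $n$ with given values of $(m,M)$ is $O(M^{5d+4}m^{-\gamma})$. When $m=2^i$ we have $M\le2\log i+1$, so these probabilities are summable over all values of $(m,M)$. The Borel-Cantelli lemma and (9) finish the proof. □

## C. Necessity for Independent Samples

All nonatomic standard probability spaces are isomorphic, so any of them may replace $[0,1]^d$ in Definition 2. When proving Theorem 1, we also compose with a homeomorphism and assume that $\Phi$ and $T_n$ take values in $[0,1]$. The use of Baire category below follows Le Cam and Schwartz (1960) and Dembo and Peres (1994).

Fix $\nu\in\mathcal D$. Let $\mathcal K$ be the set of functions $\eta:[0,1]\to[0,1]$ whose law $\nu_\eta$ under Lebesgue measure satisfies $\nu_\eta\preceq\nu$. By Lemma 1, $\mathcal K$ is closed, bounded and convex in $L_2$, so it is compact and metrizable in the weak topology. Associate with $\eta$ the densities $2\eta$ and $2(1-\eta)$. Let $\mathcal K_0=\{\eta:\nu_\eta=\nu\}$. We use three facts.

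**(C1)** *The mean of a bounded statistic of $(X_1^n,Y_1^n)$ is continuous on $\mathcal K$.* This is clear for products of functions of one variable. It extends by $L_1$ approximation, because the joint densities are bounded by $4^n$.

**(C2)** *$\mathcal K_0$ is a dense $G_\delta$ subset of $\mathcal K$.* By Lemma 1(4), $\mathcal K_0$ is the set on which the lower semicontinuous function $\int\eta^2$ attains its maximum $\int s^2\,d\nu$. So it is a $G_\delta$. For density, average $\eta\in\mathcal K$ over the dyadic intervals of a given length. The law of this step function has a martingale coupling to $\nu$. On each interval, replace its constant value by a function with the corresponding conditional law. The result lies in $\mathcal K_0$ and has the same dyadic averages as $\eta$. These functions converge weakly to $\eta$ as the intervals shrink.

**(C3)** *If $\eta\in\mathcal K_0$, $\nu_k\preceq\nu$ and $\nu_k\to\nu$, then $\eta$ is a limit of points $\eta_k$ with $\nu_{\eta_k}=\nu_k$.* Indeed, $\eta$ is the quantile function of $\nu$ composed with a measure-preserving map (Ryff, 1970). Compose the quantile functions of $\nu_k$ with the same map.

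If $\Phi$ is estimable, then by (C1) the map $\eta\mapsto\Phi(\nu_\eta)$ is a pointwise limit of continuous functions. By Baire's theorem its continuity points form a dense $G_\delta$, which meets $\mathcal K_0$ by (C2). Now (C3) gives condition (ii) in row **a)**.

For Theorem 3(2), the inequality $\mathbb P(L_n>\Phi(\nu))\le\delta$ extends from $\mathcal K_0$ to $\mathcal K$ by (C1) and (C2). Consistency then forces $\Phi(\mu)\le\Phi(\nu)$ for all $\mu\preceq\nu$.

For Theorem 3(3), consider the closed set of $\eta\in\mathcal K$ for which $\mathbb P(|T_n-\Phi(\nu)|>r_n)\le1/2$ for all $n\ge N$. Consistency implies $\Phi(\nu_\eta)=\Phi(\nu)$ on this set, so it has empty interior by (C2) and (C3). Countably many such sets cannot cover $\mathcal K_0$. □

## D. Reduction to Finitely Many Coordinates

We now work on $\Omega=[0,1)^{\mathbb N}$ with the product Lebesgue measure $\lambda$. Call a pair of processes *plain* if, for every $n$, each of the $2n$ observations equals one of $2n$ random points whose first coordinates are i.i.d. uniform. The next lemma adapts the nested scrambling of Owen (1995).

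**LEMMA 6.** *Let $T_n$ be consistent on a family of pairs of processes that is closed under $\lambda$-preserving Borel bijections of $\Omega$. There are $[0,1]$-valued statistics $T_n^\flat$, depending only on the first $n$ coordinates of each observation, such that $\mathbb ET_n^\flat\to\Phi(\nu(P,Q))$ for every plain pair in the family.*

*Proof:* Take independent uniform variables $u_{i,I}$, indexed by $i\ge2$ and by the dyadic intervals $I$ of length $2^{-i}$. Let $g_u$ fix $\omega_1$ and add $u_{i,I}$ to $\omega_i$ modulo one, where $I$ contains $\omega_1$. This is a $\lambda$-preserving bijection. For $z\in\Omega^{2n}$ put

$$\bar T_n(z)=\mathbb E_uT_n(g_uz_1,\dots,g_uz_{2n}).$$

Bijections preserve standard measures, so $\mathbb E\bar T_n\to\Phi(\nu(P,Q))$ by dominated convergence.

Let $T_n^\flat(z)$ be the value of $\bar T_n$ after all coordinates beyond the $n$th are set to zero. Suppose that distinct entries of $z$ have first coordinates in distinct dyadic intervals of length $2^{-n}$. Then their later coordinates receive independent uniform shifts, and so $T_n^\flat(z)=\bar T_n(z)$. For a plain pair this condition fails with probability at most $2n^22^{-n}$. □

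The i.i.d. processes, the chains $\mathrm{MH}(p,h)$ and the ergodic processes all have the required closure property.

## E. Necessity for Mixing Samples

The argument is a diagonal construction, as in Adams and Nobel (1998). At each stage a small part of the distribution is hidden in a set that the chain almost never enters during the observation period.

### E.1. Strict Domination

Say that $H$ is *well below* $\nu$ if, for some $\kappa\in(0,1)$ and $C<\infty$,

$$R_H(x)\le\min\{Cx,\ (1-\kappa)R_\nu(x)+\kappa x\}\quad\text{for all }x .$$

**PROPOSITION 1.** *Each $\nu^\kappa$ is well below $\nu$. If $H$ is well below $\nu$, then $H\preceq\nu'$ for all $\nu'$ sufficiently close to $\nu$.*

*Proof:* Write $g_\nu(x)=R_\nu(x)-x$, which is concave and nonnegative. A test of size $x$ and power $y\ge x$ for $\nu$ becomes, for $\nu^\kappa$, a test of size $x'=x+\kappa(y-x)$ and power $x'+(1-2\kappa)(y-x)$. Concavity gives $g_\nu(x')\ge(1-\kappa)g_\nu(x)$. Hence $g_{\nu^\kappa}\le\frac{1-2\kappa}{1-\kappa}g_\nu\le(1-\kappa)g_\nu$. Since $\nu^\kappa$ is bounded, the first claim follows.

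If $\nu=\delta_{1/2}$, then $H=\delta_{1/2}$ and the second claim is trivial. Otherwise $g_\nu>0$ on $(0,1)$, and the definition lets us choose $0<x_0<x_1<1$ with

$$\frac{g_\nu(x_0)}{x_0}>\sup_x\frac{g_H(x)}x,\qquad\frac{g_\nu(x_1)}{1-x_1}>\sup_x\frac{g_H(x)}{1-x}.$$

For $\nu'$ close to $\nu$, these inequalities also hold for $g_{\nu'}$, and $g_{\nu'}>g_H$ on $[x_0,x_1]$. Concavity extends $g_{\nu'}\ge g_H$ to $[0,1]$. □

### E.2. Deleting a Small Mass

Call $\mu$ an *$\epsilon$-deletion* of $H$ if there are random variables $S\sim H$ and $U,V\in[0,1/(1-\epsilon)]$ such that $2SU$ and $2(1-S)V$ are probability densities forming a pair with standard measure $\mu$.

**PROPOSITION 2.** *Let $\nu_k\to\nu$ and $0<\epsilon<1$. Every neighborhood of $\nu$ contains a measure $H$, well below $\nu$, of which some $\nu_k$ is an $\epsilon$-deletion. If the $\nu_k$ are bounded and admissible in row **b)**, one can take $V\equiv1$.*

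*Proof:* Take a small $\kappa\le\epsilon/3$ and $H=\nu^\kappa$. For large $k$, couple $\xi\sim\nu$ and $\xi'\sim\nu_k$ so that $\mathbb E|\xi-\xi'|\le\kappa^3$. The event $A=\{|\xi-\xi'|>\kappa\}$ has probability at most $\kappa^2$. Let $E$ be an independent event of probability $\kappa$.

- On $E^c$, put $\zeta=\xi'$ and $L=\mathbb I_{A^c}/(1-\kappa)$.
- On $E$, put $L=\mathbb P(A)/\kappa$, and draw $\zeta$ independently from the law of $\xi'$ given $A$ (arbitrarily if $A$ is null).

Under the probability density $L$, the variable $\zeta$ has law $\nu_k$. So $2L\zeta$ and $2L(1-\zeta)$ form a pair with standard measure $\nu_k$. Put $S=\kappa+(1-2\kappa)\xi$. On $E^c\cap A^c$,

$$(1-3\kappa)L\zeta\le(1-2\kappa)(\xi+\kappa)\le S,$$

and elsewhere $L\le\kappa\le S$. Symmetrically, $(1-3\kappa)L(1-\zeta)\le1-S$. Take $U=L\zeta/S$ and $V=L(1-\zeta)/(1-S)$.

For the last claim, take a small $\kappa\le\epsilon$ and a large $k$ with $c_k\le1+\kappa$. Let $r=dP_k/dQ_k$, and choose $s\in(0,1]$ so that $P'=\max\{(1-\kappa)r,s\}\,Q_k$ is a probability measure. Put $H=\nu(P',Q_k)$. Since $(1-\kappa)P_k\le P'$, the measure $\nu_k$ is an $\epsilon$-deletion of $H$ with $U=dP_k/dP'$ and $V\equiv1$. Moreover, $H\to\nu$ as $\kappa\to0$ and $k\to\infty$.

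The curve $R_H$ equals $(1-\kappa)R_{\nu_k}\le(1-\kappa^2)R_\nu$ up to $x_0=Q_k((1-\kappa)r>s)$. It is affine on $[x_0,1]$, with $R_H(1)=1$. By concavity of $R_\nu$, we get $R_H(x)\le(1-\kappa^2)R_\nu(x)+\kappa^2x$ everywhere. As $H$ is bounded, it is well below $\nu$. □

### E.3. Construction of the Chains

Suppose that $\Phi$ is estimable in row **b)** or **c)**, but that $|\Phi(\nu_k)-\Phi(\nu)|>c>0$ along an admissible sequence. In row **b)**, Appendix C allows us to replace $\nu_k$ by $\nu_k^{\kappa_k}$ with $\kappa_k$ small, so we may assume that each $\nu_k$ is bounded. Let $T_n^\flat$ be given by Lemma 6.

Start with $\eta_0\equiv1/2$, $h_0=h_0'\equiv1$, $n_0=1$ and $\epsilon_0=1/2$. A coordinate of $\Omega$ is *fresh* if its index exceeds all indices and all $n_i$ chosen so far. The first coordinate is never used, so all the pairs of chains below are plain. Stage $j\ge1$ has four steps.

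1. Put $\epsilon_j=\min\{\epsilon_{j-1}/2,\ 1/(4jn_{j-1})\}$. The law $H_{j-1}$ of $\eta_{j-1}$ is well below $\nu$. By Propositions 1 and 2, choose $H_j\succeq H_{j-1}$ well below $\nu$, with $W(H_j,\nu)\le1/j$, and a member $\mu_j$ of the sequence $(\nu_k)$ that is an $\epsilon_j$-deletion of $H_j$.

2. By Lemma 1(4), realize the triple $(S,U,V)$ of this deletion as functions $(\eta_j,U_j,V_j)$ of $\eta_{j-1}$ and one fresh coordinate, with $\mathbb E_\lambda(\eta_j|\eta_{j-1})=\eta_{j-1}$. Put $p_j=2\eta_jU_j$ and $q_j=2(1-\eta_j)V_j$.

3. Choose $n_j$, larger than all indices used so far, such that $|\mathbb ET_{n_j}^\flat-\Phi(\mu_j)|\le1/j$ under the independent chains $\mathrm{MH}(p_j,h_{j-1})$ and $\mathrm{MH}(q_j,h_{j-1}')$.

4. With a fresh coordinate $\omega_i$, put $B_j=\{\omega_i\ge(1-\epsilon_j)U_j\}$ and $\gamma_j=1/(jn_j)$. Obtain $h_j$ by multiplying $h_{j-1}$ by $\gamma_j$ on $B_j$. In row **c)**, define $h_j'$ from $V_j$ in the same way. In row **b)**, where $V_j\equiv1$, keep $h_j'\equiv1$.

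The bounded martingale $(\eta_j)$ converges to a function $\eta$ with law $\nu$. Let $P$ and $Q$ have densities $p=2\eta$ and $q=2(1-\eta)$. On the coordinates up to the last one used at stage $j$, the density of $P$ is $2\eta_j$. Thus, for $A$ in the sigma field $\mathcal F_j$ of the first $n_j$ coordinates,

$$P(A\setminus B_j)=(1-\epsilon_j)\int_Ap_j\,d\lambda. \tag{10}$$

In particular, $P(B_j)=\epsilon_j$. As $\sum_j\epsilon_j\le1/2$, the limit $h=\lim h_j$ is positive $P$-almost surely, and equals one with probability at least $1/2$. Set $h=1$ where the limit vanishes, and define $h'$ likewise. The final pair consists of independent chains $\mathrm{MH}(p,h)$ and $\mathrm{MH}(q,h')$. In row **b)** the second is i.i.d.

### E.4. Final Argument

Fix $j$. Let $G=\bigcap_{i\ge j}B_i^c$ and $r_j=\sum_{i>j}\epsilon_i\le2\epsilon_{j+1}$. On $G$ we have $h=h_{j-1}$, and $h_{j-1}$ is $\mathcal F_j$-measurable. We couple the inputs of $\mathrm{MH}(p,h)$ and $\mathrm{MH}(p_j,h_{j-1})$. Two inputs *match* if they agree in their first $n_j$ coordinates and the one belonging to the final chain lies in $G$.

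By (10), the measure $A\mapsto P(A\cap G)$ on $\mathcal F_j$ is dominated by $p_j\lambda$. So the initial states can be matched except with probability $\epsilon_j+r_j$.

For the proposals, the measure $A\mapsto\int_{A\cap G}h\,dP$ on $\mathcal F_j$ has mass at least $1/2$. It is dominated by $hp\lambda$, whose mass is larger by at most $\gamma_j$. By (10) it is also dominated by $(1-\epsilon_j)h_{j-1}p_j\lambda$, whose mass is larger by at most $r_j$. After normalization, each pair of proposals can therefore be matched except with probability $2(\gamma_j+r_j)$.

If all inputs match, the acceptance probabilities coincide, and we use the same acceptance decisions. The first $n_j$ observations of the two chains then agree in their first $n_j$ coordinates. The probability of failure is at most

$$\epsilon_j+r_j+2n_j(\gamma_j+r_j)\to0 .$$

The same bound applies to the second sample in row **c)**. In row **b)** its two projected laws are identical. Under the final pair, therefore, $\mathbb ET_{n_j}^\flat-\Phi(\mu_j)\to0$. But Lemma 6 gives $\mathbb ET_{n_j}^\flat\to\Phi(\nu)$, which contradicts $|\Phi(\mu_j)-\Phi(\nu)|>c$. □

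## F. Necessity for Ergodic Samples

Let $\Phi$ be estimable when $X$ is ergodic and $Y$ is i.i.d., and let $T_n^\flat$ be given by Lemma 6. By Appendix C, $\Phi(\nu^\kappa)\to\Phi(\nu)$ for every $\nu\in\mathcal D$. It therefore suffices to show $\Phi(\nu)=\Phi(\delta_{1/2})$ for bounded $\nu$. Represent $\nu$ by a density $r$ on $[0,1)$ against the uniform density. Throughout, $Y$ is i.i.d. with law $\lambda$.

The coordinate processes of $X$ will be independent, and i.i.d. uniform except at indices $i_1<i_2<\cdots$. Start with $n_0=1$. At stage $j$, set $i_j=n_{j-1}+1$, and let $(W_t^{j})_t$ be i.i.d. with density $r$.

For $u\in[0,1)$, consider the process whose coordinates $i_1,\dots,i_{j-1}$ are as already constructed, whose coordinate $i_j$ is $W_t^j+u$ modulo one, and whose other coordinates are i.i.d. uniform. Paired with $Y$, it has standard measure $\nu$. By dominated convergence, choose $n_j\ge i_j$ with

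$$\Big|\int_0^1\mathbb E_uT_{n_j}^\flat\,du-\Phi(\nu)\Big|\le\frac1j .$$

Now define coordinate $i_j$ of $X$ as $W_t^j+U_t^j$ modulo one. Here $U^j$ is an independent stationary chain that is redrawn uniformly with probability $1/(jn_j)$ at each step, and otherwise stays fixed.

Each of these processes is a countable independent product of processes that are mixing in the ergodic-theoretic sense, so it is ergodic. Each forms a plain pair with $Y$. The final process $X$ has marginal $\lambda$, and hence $\mathbb ET_n^\flat\to\Phi(\delta_{1/2})$.

On the other hand, $T_{n_j}^\flat$ ignores the coordinates $i_{j+1},i_{j+2},\dots$, and $U^j$ is not redrawn during the first $n_j$ steps with probability at least $1-1/j$. Hence $|\mathbb ET_{n_j}^\flat-\Phi(\nu)|\le2/j$. It follows that $\Phi(\nu)=\Phi(\delta_{1/2})$. □

## References

Adams, T. M., Nobel, A. B., 1998. On density estimation from ergodic processes. Annals of Probability 26, 794–804.

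Antos, A., Devroye, L., Györfi, L., 1999. Lower bounds for Bayes error estimation. IEEE Transactions on Pattern Analysis and Machine Intelligence 21, 643–645.

Barron, A., Györfi, L., van der Meulen, E. C., 1992. Distribution estimation consistent in total variation and in two types of information divergence. IEEE Transactions on Information Theory 38, 1437–1454.

Berrett, T. B., Samworth, R. J., 2023. Efficient functional estimation and the super-oracle phenomenon. Annals of Statistics 51, 668–690.

Blackwell, D., 1953. Equivalent comparisons of experiments. Annals of Mathematical Statistics 24, 265–272.

Blanchard, G., Lee, G., Scott, C., 2010. Semi-supervised novelty detection. Journal of Machine Learning Research 11, 2973–3009.

Boeken, P., Skapinakis, E., Genin, K., Mooij, J. M., 2026. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

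Bradley, R. C., 2005. Basic properties of strong mixing conditions. A survey and some open questions. Probability Surveys 2, 107–144.

Bulinski, A., Dimitrov, D., 2019. Statistical estimation of the Kullback-Leibler divergence. arXiv:1907.00196.

Catoni, O., 2012. Challenging the empirical mean and empirical variance: a deviation study. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 48, 1148–1185.

Csiszár, I., 1967. Information-type measures of difference of probability distributions and indirect observations. Studia Scientiarum Mathematicarum Hungarica 2, 299–318.

Dehling, H., Philipp, W., 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. Annals of Probability 10, 689–701.

Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. Annals of Statistics 22, 106–117.

Devroye, L., Györfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.

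Donoho, D. L., 1988. One-sided inference about functionals of a density. Annals of Statistics 16, 1390–1420.

Gray, R. M., 1990. Entropy and Information Theory. Springer, New York.

Holzmann, H., Meister, A., 2026. Local polynomial density ratio estimation. arXiv:2609.38412.

Le Cam, L., Schwartz, L., 1960. A necessary and sufficient condition for the existence of consistent estimates. Annals of Mathematical Statistics 31, 140–150.

Lugosi, G., Nobel, A. B., 1996. Consistency of data-driven histogram methods for density estimation and classification. Annals of Statistics 24, 687–706.

Nguyen, X., Wainwright, M. J., Jordan, M. I., 2010. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Transactions on Information Theory 56, 5847–5861.

Ornstein, D., Weiss, B., 2007. Entropy is the only finitely observable invariant. Journal of Modern Dynamics 1, 93–105.

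Owen, A. B., 1995. Randomly permuted (t,m,s)-nets and (t,s)-sequences. In: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing. Springer, New York, pp. 299–317.

Ryff, J. V., 1970. Measure preserving transformations and rearrangements. Journal of Mathematical Analysis and Applications 31, 449–458.

Silva, J., Narayanan, S. S., 2010. Information divergence estimation based on data-dependent partitions. Journal of Statistical Planning and Inference 140, 3180–3198.

Tierney, L., 1994. Markov chains for exploring posterior distributions. Annals of Statistics 22, 1701–1762.

Torgersen, E., 1991. Comparison of Statistical Experiments. Cambridge University Press.

Wang, Q., Kulkarni, S. R., Verdú, S., 2005. Divergence estimation of continuous distributions based on data-dependent partitions. IEEE Transactions on Information Theory 51, 3064–3074.
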